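\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\tK}{\tilde{K}}
\newcommand{\tP}{\tilde{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Error Bound for\\ Receding-Horizon Policy Gradient in LQR Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Zhang and Ba\c{s}ar that receding-horizon policy gradient (RHPG) returns a stabilizing, $\epsilon$-accurate gain for the linear quadratic regulator (LQR) when each of its $\cO(\log\epsilon^{-1})$ subproblems is solved to accuracy $\cO(\epsilon)$. We trap the cost matrices of the learned gains between two scalar multiples of the algebraic Riccati solution, using only completion of squares and the Cauchy--Schwarz inequality. The proof covers every positive semi-definite terminal weight, with tolerances independent of the horizon. The horizon is the original one unless the terminal weight is small. In that case we show that the original formula can fail, and we repair it by an additive term independent of $\epsilon$.
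\end{abstract}

\section{Introduction}
Policy gradient (PG) methods learn a feedback gain from simulated costs. Their standard guarantees for LQR assume that a stabilizing gain is available at the start \cite{fazel,malik}. The RHPG algorithm of Zhang and Ba\c{s}ar \cite{zb} avoids this assumption. It runs dynamic programming backward over a finite horizon and solves each one-step problem approximately by PG.

The main theorem of \cite{zb}, Theorem 3.2 there, controls the accumulation of the one-step errors. For an explicit horizon of order $\log\epsilon^{-1}$, it asserts that one-step errors of order $\epsilon$, up to a polynomial factor in the system parameters, leave the output within $\epsilon$ of the optimal gain. It also asserts that the output is stabilizing when $\epsilon$ is below an explicit threshold.

In this paper, we derive the theorem from a single one-step estimate (Lemma \ref{lem:step}) that compares the learned cost matrix directly with the solution $P^*$ of the algebraic Riccati equation. Past errors then decay geometrically, and the truncation error and the optimization errors are handled by the same induction. The complete proof is in Appendices \ref{app:lemma} and \ref{app:main}. The printed statement needs one correction, to the horizon for small terminal weights; Example \ref{ex:horizon} shows that it is false otherwise. We also give a short proof of the accompanying sample complexity bound.

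\subsection{Literature Review}
We know of two earlier arguments, in \cite{zb} and \cite{mog}. Both have two stages: a convergence theorem for the exact Riccati difference equation, followed by a perturbation analysis of the learned recursion around that time-varying solution. In \cite{zb}, the second stage is carried out in the spectral norm. Moghaddam, Olshevsky, and Gharesifard \cite{mog} found an error in that calculation and observed that the resulting bound grows exponentially with the horizon. Their repair uses the nonexpansiveness of the Riccati map in the Riemannian distance, which they obtain from a theorem of Bougerol \cite{bougerol} and a limiting argument for singular $A$. Their theorem assumes that the terminal weight dominates $P^*$, and its tolerances shrink with the horizon. The proof below needs neither stage, since it never introduces the exact finite-horizon solution, and it uses no outside convergence or contraction theorem.

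Several of our ingredients are known. Bounding value iterates by multiples of the optimal cost is the method of relaxed dynamic programming of Lincoln and Rantzer \cite{lr,rantzer}. Our upper bound is the usual comparison with the optimal gain; see Lee \cite[Theorem 1]{lee}, and Na and Lee \cite{nalee} for a multiplicative form. Lee obtains a matching lower bound for initial matrices above the solution, and an eventual one otherwise. Two-sided multiplicative bounds amount to bounds in Thompson's metric, in which Riccati maps have been studied extensively \cite{gq}. The gain identity \eqref{eq:gain} is standard and also appears in \cite{zb}. Other error models for value and policy iteration are treated in \cite{swi,rsb}. The steps we have not seen elsewhere are the Cauchy--Schwarz argument that turns the upper bound into a lower bound with the same rate, and the case distinction that yields the stability threshold of \cite{zb}.

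\subsection{Notations}
We write $\|X\|$, $\|X\|_F$, and $\rho(X)$ for the spectral norm, Frobenius norm, and spectral radius. Symmetric matrices are ordered by positive semi-definiteness. For the matrix $P^*>0$ defined below, $\kappa$ is its condition number, $S:=(P^*)^{1/2}$, and
\[
\|X\|_*:=\|SXS^{-1}\|
\]
is the $P^*$-induced norm. Thus $\rho(X)\le\|X\|_*\le\sqrt{\kappa}\,\|X\|$. In particular, $\|X\|\le\|X\|_*$ when $X$ is symmetric.

\section{Preliminaries}
\subsection{Infinite-Horizon LQR}
The system is $x_{t+1}=Ax_t+Bu_t$, with $x_t\in\RR^n$, $u_t\in\RR^m$, and $(A,B)$ stabilizable. The cost is $\EE\sum_{t\ge0}(x_t^\top Qx_t+u_t^\top Ru_t)$ with $Q,R>0$. The initial state has a law $\cD$ with mean zero and covariance $\Sigma_0>0$. For $P\ge0$ and $K\in\RR^{m\times n}$, put
\begin{gather*}
\cL_K(P):=Q+K^\top RK+(A-BK)^\top P(A-BK),\\
H(P):=R+B^\top PB,\qquad G(P):=H(P)^{-1}B^\top PA .
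\end{gather*}
The optimal control is $u_t=-K^*x_t$ with $K^*=G(P^*)$, where $P^*$ is the unique positive definite solution of the algebraic Riccati equation $P=\cL_{G(P)}(P)$ \cite{am}. With $A_*:=A-BK^*$, these two equations read
\begin{equation}\label{eq:are}
P^*=Q+(K^*)^\top RK^*+A_*^\top P^*A_*,\qquad RK^*=B^\top P^*A_* .
\end{equation}
Let $\gamma:=\|A_*\|_*$, the least nonnegative number with $A_*^\top P^*A_*\le\gamma^2P^*$. Since $A_*^\top P^*A_*\le P^*-Q$,
\begin{equation}\label{eq:gap}
1-\gamma^2\ge\lmin(Q)/\|P^*\|>0 .
\end{equation}
A gain $K$ is stabilizing if $\rho(A-BK)<1$. We exclude the trivial cases $A=0$ and $B=0$, in which $G$ vanishes identically. Then $\gamma>0$, because $A_*=0$ would force $K^*=0$ in \eqref{eq:are}, and hence $A=0$. We use the constants
\[
C_1:=\frac{\|P^*\|\,\|A_*\|\,\|B\|}{\lmin(R)},\qquad
C_2:=\frac{\|H(P^*)\|}{\lmin(P^*)} .
\]

\subsection{Finite-Horizon LQR}
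Fix a horizon $N\ge1$ and a terminal weight $Q_N\ge0$. Under gains $\tK_0,\dots,\tK_{N-1}$, the cost-to-go from state $x$ at time $t$ is $x^\top\tP_tx$, where
\begin{equation}\label{eq:rec}
\tP_N=Q_N,\qquad \tP_t=\cL_{\tK_t}(\tP_{t+1}).
\end{equation}
Each map $\cL_K$ preserves the order of matrices, and completing the square in $K$ gives
\begin{equation}\label{eq:square}
\cL_K(P)=\cL_{G(P)}(P)+\big(K-G(P)\big)^\top H(P)\big(K-G(P)\big).
\end{equation}

\section{Receding-Horizon Policy Gradient}
\subsection{LQR with Dynamic Programming}
One step of dynamic programming shrinks the relative deviation from $P^*$ by the factor $\gamma^2$ on both sides. An inexact gain adds a quadratic term to the upper bound and leaves the lower bound intact.

\begin{lemma}\label{lem:step}
Let $P\ge0$ and $e\ge0$, and let $K$ be any gain.
\begin{enumerate}
\item[(a)] If $P\le(1+e)P^*$, then $\cL_K(P)\le\big(1+\gamma^2e+(1+e)C_2\|K-G(P)\|^2\big)P^*$.
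\item[(b)] If $P\ge P^*/(1+e)$, then $\cL_K(P)\ge P^*/(1+\gamma^2e)$.
\end{enumerate}
\end{lemma}
The proof is in Appendix \ref{app:lemma}.

\subsection{Algorithm Design}
For $h=N-1,\dots,0$, the RHPG algorithm of \cite{zb} freezes the gains $\tK_{h+1},\dots,\tK_{N-1}$ already learned. It then computes an approximate minimizer $\tK_h$ of
\[
J_h(K):=\EE_{x\sim\cD}\,J_h(K;x),\qquad J_h(K;x):=x^\top\cL_K(\tP_{h+1})x .
\]
Here $J_h(K;x)$ is the cost of one simulated trajectory, so it can be evaluated without a model. The output is $\tK_0$. By \eqref{eq:square}, the exact minimizer of $J_h$ and the error made at step $h$ are
\[
\tK_h^*=G(\tP_{h+1}),\qquad \delta_h:=\tK_h-\tK_h^* .
\]

\subsection{Bias of Model-Free Receding-Horizon Control}
The terminal weight enters through two numbers:
\[
\mu:=\frac{\|Q_N-P^*\|_*}{\lmin(P^*)},\qquad
\nu:=\begin{cases}
\mu&\text{if }\lmin(Q_N)\ge\lmin(P^*),\\[2pt]
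\max\Big\{\mu,\ \dfrac{\|P^*\|}{\gamma^2\lmin(Q)}\Big\}&\text{otherwise.}
\end{cases}
\]

\begin{theorem}\label{thm:main}
Let $Q_N\ge0$ and $\epsilon>0$, and put $\sigma:=\epsilon/(4C_1)$. Let $N\ge1$ be any integer with
\begin{equation}\label{eq:N}
N\ge\frac12\cdot\frac{\log(2C_1\nu/\epsilon)}{\log(1/\gamma)}+1,
\end{equation}
where $\log0=-\infty$. Suppose that
\begin{equation}\label{eq:tol}
\|\delta_0\|\le\frac{\epsilon}{4},\qquad
\|\delta_h\|^2\le\frac{(1-\gamma^2)\,\sigma}{C_2(1+\mu+\sigma)}\quad(1\le h\le N-1).
\end{equation}
Then $\|\tK_0-K^*\|\le\epsilon$. If moreover $\epsilon<(1-\gamma)/\|B\|$ and $\|\delta_0\|\le\epsilon/(4\sqrt\kappa)$, then $\tK_0$ is stabilizing.
\end{theorem}

The proof is in Appendix \ref{app:main}. The next remark compares the statement with \cite[Theorem 3.2]{zb}.

\begin{remark}
\emph{Tolerances.} For $\epsilon\le1$, inequality \eqref{eq:gap} shows that all the conditions on the errors hold once $\|\delta_h\|\le\epsilon/c$ for every $h$, where
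\[
c^2=\max\Big\{16\kappa,\ C_2\big(4C_1(1+\mu)+1\big)\frac{\|P^*\|}{\lmin(Q)}\Big\}.
\]
This is bounded by a polynomial in $\|B\|$, $\|R\|$, $\|P^*\|$, $\|Q_N\|$, $1/\lmin(Q)$, and $1/\lmin(R)$, so we recover the hypothesis of \cite{zb}. For $h\ge1$, errors of order $\sqrt\epsilon$ suffice, however large $N$ is.

\emph{Stability.} The threshold $(1-\gamma)/\|B\|$ is that of \cite{zb}. In \cite{mog} it is smaller by the factor $\sqrt\kappa$.

\emph{Horizon.} We have
\[
C_1\mu=\frac{\|Q_N-P^*\|_*\,\kappa\,\|A_*\|\,\|B\|}{\lmin(R)} .
\]
So for $\nu=\mu$, and in particular for $Q_N\ge P^*$, \eqref{eq:N} is exactly the horizon selected in the proof in \cite{zb} and in \cite[Theorem 3.2]{mog}. The January 2024 version of \cite{zb} uses this formula for every $Q_N\ge0$, which Example \ref{ex:horizon} refutes. Replacing $\mu$ by $\nu$ adds $\log(\nu/\mu)/(2\log(1/\gamma))$ steps, independently of $\epsilon$.
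\end{remark}

\subsection{PG Update and Sample Complexity}
Theorem \ref{thm:main} does not depend on how the subproblems are solved. The solver in \cite{zb} repeats the update
\begin{equation}\label{eq:pg}
K\leftarrow K-\eta g,\qquad g:=\frac{mn}{2r}\big[J_h(K+rU;x)-J_h(K-rU;x)\big]U .
\end{equation}
At each update, $x\sim\cD$ and a uniform point $U$ of the sphere $\|U\|_F=1$ are drawn independently. We assume $m_4:=\EE\|x\|^4<\infty$, so that $g$ has a finite second moment, as the analysis in \cite{zb} also requires.

\begin{proposition}\label{prop:pg}
Let $\alpha:=\lmin(R)\lmin(\Sigma_0)$, $\beta:=1+\mu+\sigma$, and $\zeta\in(0,1)$. Let $\tau$ be the smallest of the bounds on $\|\delta_h\|$ in Theorem \ref{thm:main}. Start each subproblem from any gain with $\|K\|_F\le b$, and put $D:=b+(\beta\tr(P^*)/\lmin(R))^{1/2}$. Perform $T$ updates \eqref{eq:pg} with any $r>0$ and
\[
0<\eta\le\frac{\alpha}{2mn\,m_4\,\beta^2\|H(P^*)\|^2},\qquad
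T\ge\frac{1}{2\eta\alpha}\log\frac{ND^2}{\zeta\tau^2}.
\]
Then, with probability at least $1-\zeta$, we have $\|\delta_h\|\le\tau$ for all $h$.
\end{proposition}

The proof is in Appendix \ref{app:pg}. A stepsize of order $\epsilon^2$ gives the total of $\tilde\cO(\epsilon^{-2}\log\zeta^{-1})$ oracle calls stated in \cite{zb}. The largest admissible stepsize gives $NT=\cO\big(\log\frac1\epsilon\cdot\log\frac1{\epsilon\zeta}\big)$, because the noise in $g$ vanishes at the minimizer. This mechanism is familiar from the randomized Kaczmarz method \cite{sv}. Logarithmic complexity of two-point search for LQR, from a stabilizing initial gain, was proved in \cite{msj}.

\section{Numerical Examples}
Two examples, both solved in closed form, explain the presence of $\nu$ and $\sqrt\kappa$ in Theorem \ref{thm:main}. Neither is used in its proof.

\begin{example}[$\nu$ cannot be replaced by $\mu$]\label{ex:horizon}
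Take $A=2$, $B=R=1$, $Q=q\in(0,0.01]$, and $Q_N=0$, and solve every subproblem exactly. Then $\tP_t=f(\tP_{t+1})$ with $f(P)=q+4P/(1+P)$, and $G(P)=2P/(1+P)$. The fixed points of $f$ are $P^*\in(3,4)$ and $-q/P^*$. Hence
\[
\gamma=\frac{2}{1+P^*}\in(0.4,0.5),\qquad K^*>\tfrac32,\qquad \mu=1,\qquad C_1=\gamma P^* .
\]
Let $0<\epsilon\le1/2$, and let $N$ be the least integer satisfying \eqref{eq:N} with $\mu$ in place of $\nu$. By minimality, $2P^*\gamma^{2N-3}>\epsilon$. The ratio $w(P)=(P^*-P)/(P+q/P^*)$ satisfies $w(f(P))=\gamma^2w(P)$, so $w(\tP_1)=\gamma^{2N-2}(P^*)^2/q$. Therefore
\[
K^*-\tK_0=\gamma\,\frac{P^*-\tP_1}{1+\tP_1}
\ge\frac{\gamma^{2N-1}(P^*)^2}{2q}\,\tK_0
\ge\frac{\gamma^2P^*}{4q}\,\epsilon\tK_0\ge12\,\epsilon\tK_0 .
\]
If $\tK_0\ge1$, the error is at least $12\epsilon$. If $\tK_0<1$, it exceeds $1/2$. Thus the horizon of \cite{zb} fails for every $\epsilon\le1/2$.

The size of our correction is also right in this example. Stability requires $\tP_1>1$, while $\tP_1\le4^{N-1}q$. So at least $\log_4(1/q)$ steps are necessary, and for fixed $\epsilon$ and $q\to0$, \eqref{eq:N} asks for $\log_4(1/q)+\cO(1)$.
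\end{example}

\begin{example}[the last tolerance must involve $\sqrt\kappa$]
For $M\ge4$, take
\[
A=\begin{bmatrix}0&M\\0&0\end{bmatrix},\qquad
B=\begin{bmatrix}0\\1\end{bmatrix},\qquad Q=\diag(1,3M^2),\qquad R=1 .
\]
Then $P^*=\diag(1,4M^2)$, $K^*=0$, $\gamma=1/2$, and $\sqrt\kappa=2M$. In particular, $\epsilon=1/4$ is below the stability threshold. Let $Q_N=P^*$, and let the only error be $\delta_0=[-1/M\ \ 0]$, of norm $2/\sqrt\kappa\le\epsilon$. Then $A-B\tK_0$ has eigenvalues $\pm1$. So stability does not follow from $\|\tK_0-K^*\|\le\epsilon$ alone, and the order $\kappa^{-1/2}$ in our condition on $\delta_0$ cannot be improved.
\end{example}

\section{Discussions}
\subsection{The Factor Two in the Horizon}
The proof in \cite{zb} applies the horizon formula of \cite[Theorem 3.1]{zb} with $\epsilon/2$, and \eqref{eq:N} follows this choice. When $\lmin(Q_N)\ge\lmin(P^*)$, the formula may also be applied with $\epsilon$ itself, so that $\log(C_1\mu/\epsilon)$ appears in \eqref{eq:N}. To see this, put
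\[
\theta:=\big(1+\lmin(Q)\|B\|^2/\lmin(R)\big)^{-1/2}<1,
\]
and impose the tolerances with $(1-\theta)\epsilon$ in place of $\epsilon$. The matrix $H:=H(\tP_1)$ is at least $\lmin(R)I+\lmin(Q)B^\top B$. Hence $\|BH^{-1}B^\top\|\le\theta^2\|B\|^2/\lmin(R)$ and $\|H^{-1}B^\top\|\le\theta\|B\|/\lmin(R)$, and both estimates of \eqref{eq:gain} in Appendix \ref{app:main} gain a factor $\theta$. The total $3\epsilon/4+\epsilon/4$ there becomes $\theta\big(\epsilon+(1-\theta)\epsilon/4\big)+(1-\theta)\epsilon/4\le\epsilon$, so both conclusions persist.

\subsection{Stochastic LQR}
Independent zero-mean additive noise of finite variance changes each $J_h$ by a constant. It leaves \eqref{eq:rec} and $\tK_h^*$ unchanged, so Theorem \ref{thm:main} applies as it stands. Proposition \ref{prop:pg} uses two noise-free trajectories from a common initial state, and we make no claim about one-point oracles.

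\section{Conclusion}
The accuracy and stability guarantees of RHPG follow from one elementary two-sided comparison with $P^*$. The comparison holds for every terminal weight $Q_N\ge0$, and it shows that the one-step errors do not build up as the horizon grows.

\appendix
\section{Proof of Lemma \ref{lem:step}}\label{app:lemma}
Both parts rest on the following consequence of \eqref{eq:are}:
\begin{equation}\label{eq:key}
\cL_{K^*}\big((1+e)P^*\big)=P^*+eA_*^\top P^*A_*\le(1+\gamma^2e)P^* .
\end{equation}

(a) Put $\delta:=K-G(P)$. By \eqref{eq:square}, $\cL_{G(P)}(P)\le\cL_{K^*}(P)$. Also $H(P)\le(1+e)H(P^*)$. Hence \eqref{eq:square} and \eqref{eq:key} give
\[
\cL_K(P)\le\cL_{K^*}(P)+\delta^\top H(P)\delta\le(1+\gamma^2e)P^*+(1+e)C_2\|\delta\|^2P^* .
\]

(b) For every $x\ne0$,
\[
x^\top P^*x=x^\top Qx+(K^*x)^\top R\,Kx+(A_*x)^\top P^*(A-BK)x .
\]
Indeed, the right side does not depend on $K$ by the second equation in \eqref{eq:are}, and the case $K=K^*$ is the first equation. In the last term, multiply $A_*x$ by $\sqrt{1+e}$ and divide $(A-BK)x$ by $\sqrt{1+e}$. The Cauchy--Schwarz inequality for the inner product defined by $\diag(Q,R,P^*)$, followed by \eqref{eq:key}, gives
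\begin{align*}
(x^\top P^*x)^2
&\le x^\top\cL_{K^*}\big((1+e)P^*\big)x\;\cdot\;x^\top\cL_K\big(P^*/(1+e)\big)x\\
&\le(1+\gamma^2e)\,x^\top P^*x\;\cdot\;x^\top\cL_K(P)x .
\end{align*}
Divide by $(1+\gamma^2e)\,x^\top P^*x$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\emph{Cost matrices.} We claim that for $1\le t\le N$,
\begin{equation}\label{eq:sandwich}
-\gamma^{2(N-t)}\nu P^*\le\tP_t-P^*\le\big(\gamma^{2(N-t)}\mu+\sigma\big)P^* .
\end{equation}
Both bounds hold at $t=N$, because $\|Q_N-P^*\|\le\mu\lmin(P^*)$ and $\mu\le\nu$.

The upper bound passes from $t+1$ to $t$ by Lemma \ref{lem:step}(a) with $e=\gamma^{2(N-t-1)}\mu+\sigma$, since \eqref{eq:tol} gives
\[
\gamma^2e+(1+e)C_2\|\delta_t\|^2\le\gamma^2e+(1-\gamma^2)\sigma=\gamma^{2(N-t)}\mu+\sigma .
\]
For the lower bound, if $\lmin(Q_N)\ge\lmin(P^*)$, then $P^*\le Q_N+\mu\lmin(P^*)I\le(1+\nu)\tP_N$. Otherwise, $P^*\le\gamma^2\nu Q\le(1+\gamma^2\nu)\tP_{N-1}$. In both cases, iterating Lemma \ref{lem:step}(b) yields, for all $t\le N-1$,
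\[
\tP_t\ge\frac{P^*}{1+\gamma^{2(N-t)}\nu}\ge\big(1-\gamma^{2(N-t)}\nu\big)P^* .
\]

\medskip\noindent
\emph{Accuracy.} Put $E:=\tP_1-P^*$ and $H:=H(\tP_1)\ge R$. Condition \eqref{eq:N} says that $\gamma^{2(N-1)}\nu\le2\sigma$, so \eqref{eq:sandwich} gives $-3\sigma P^*\le E\le3\sigma P^*$. Next, $H(\tK_0^*-K^*)=B^\top\tP_1A_*-RK^*$, so by \eqref{eq:are},
\begin{equation}\label{eq:gain}
\tK_0^*-K^*=H^{-1}B^\top EA_* .
\end{equation}
Since $\|E\|\le3\sigma\|P^*\|$, we obtain
\[
\|\tK_0-K^*\|\le3\sigma C_1+\|\delta_0\|\le3\epsilon/4+\epsilon/4=\epsilon .
\]

\medskip\noindent
\emph{Stability.} If $\|A_*\|\le\gamma$, then $\|A-B\tK_0\|\le\gamma+\epsilon\|B\|<1$. If $\|A_*\|>\gamma$, we use the other norm. By \eqref{eq:gain},
\begin{align*}
\|B(\tK_0^*-K^*)\|_*
&=\big\|(SBH^{-1}B^\top S)(S^{-1}ES^{-1})(SA_*S^{-1})\big\|\\
&\le\frac{\|P^*\|\,\|B\|^2}{\lmin(R)}\cdot3\sigma\cdot\gamma\le3\sigma C_1\|B\|=\tfrac34\epsilon\|B\| .
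\end{align*}
Also $\|B\delta_0\|_*\le\sqrt\kappa\,\|B\|\,\|\delta_0\|\le\frac14\epsilon\|B\|$. Hence $\|A-B\tK_0\|_*\le\gamma+\epsilon\|B\|<1$. In either case $\rho(A-B\tK_0)<1$. \qed

\section{Proof of Proposition \ref{prop:pg}}\label{app:pg}
Fix $h$, condition on the earlier subproblems, and suppose that $\|\delta_t\|\le\tau$ for all $t>h$. The upper bound in \eqref{eq:sandwich} at time $h+1$ uses only these errors, so $\tP_{h+1}\le\beta P^*$. Thus $H:=H(\tP_{h+1})$ satisfies $R\le H\le\beta H(P^*)$. By \eqref{eq:square} and \eqref{eq:key},
\[
(\tK_h^*)^\top R\tK_h^*\le\cL_{\tK_h^*}(\tP_{h+1})\le\cL_{K^*}(\beta P^*)\le\beta P^* .
\]
Taking traces shows that $\Delta:=K-\tK_h^*$ initially has $\|\Delta\|_F\le D$.

By \eqref{eq:square}, $J_h(K;x)$ equals $(\Delta x)^\top H\Delta x$ plus a term independent of $K$. Therefore, for every $r>0$,
\[
g=2mn\,\langle H\Delta xx^\top,U\rangle\,U,
\]
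where $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. For a fixed matrix $X$, symmetry of the sphere gives $\EE[\langle X,U\rangle U]=X/(mn)$ and $\EE\langle X,U\rangle^2=\|X\|_F^2/(mn)$. Given $\Delta$, it follows that
\[
\langle\Delta,\EE g\rangle=2\tr(\Delta^\top H\Delta\Sigma_0)\ge2\alpha\|\Delta\|_F^2,\qquad
\EE\|g\|_F^2\le4mn\,m_4\|H\|^2\|\Delta\|_F^2 .
\]
By the choice of $\eta$,
\[
\EE\|\Delta-\eta g\|_F^2\le\big(1-4\eta\alpha+4\eta^2mn\,m_4\|H\|^2\big)\|\Delta\|_F^2\le\exp(-2\eta\alpha)\|\Delta\|_F^2 .
\]
After $T$ updates, $\EE\|\delta_h\|_F^2\le\exp(-2\eta\alpha T)D^2\le\zeta\tau^2/N$. By Markov's inequality, subproblem $h$ is the first to violate $\|\delta_h\|\le\tau$ with probability at most $\zeta/N$. Summing over the $N$ subproblems proves the proposition. \qed

\end{document}
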